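# The Running Time of GBAS/tdev on OneMax under Best-Possible Control of Evaporation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Analysis of algorithms, Ant Colony Optimization, evaporation schemes, genetic drift, lower bounds, tie-breaking.

## 1 Introduction

Ant Colony Optimization (ACO) algorithms build solutions by random walks on a graph whose arcs carry pheromone. Pheromone evaporates everywhere and is replenished on good paths, so an arc that is neglected for too long drops out of the search. For the Graph-based Ant System (GBAS), Gutjahr [5] offers two remedies: a slowly decreasing evaporation factor (GBAS/tdev) and a slowly decreasing lower pheromone bound (GBAS/tdlb). Both yield convergence to an optimal solution with probability one. Following Stützle and Dorigo [14], both reinforce the *first* found of equally good paths. It is remarked in [5] that this convention is inessential for convergence, and the best choice of the parameters is left open.

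We ask how much can be achieved through evaporation alone. Suppose that the evaporation factor is handed to a controller who knows the objective function and sees every path. *How soon can this controller make the ants find the optimum?* Three lines of earlier work bear on the question.

1. With pheromone bounds, the standard test problem OneMax on $m$ bits is solved in time $O(m\log m)$ for suitable parameters [6], [7]. For suitable evaporation factors, all linear functions are solved in polynomial time under either convention for ties [9]. The convention is known to matter on functions with large plateaus [12].

2. The closest work is by Manthey, van Rhijn, Safari and Vredeveld [11]. For GBAS/tdev they give an upper bound that is exponential in the length of the optimal path. For a related algorithm they construct shortest-path instances on $\nu$ nodes that take $2^{\Omega(\sqrt\nu)}$ iterations if the evaporation factors have the form $\alpha/n^\beta$, whereas a decreasing lower bound gives polynomial time. This does not tell whether the mechanism or only these schemes are to blame.

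3. The accidental loss of good arcs, called genetic drift, has been quantified for algorithms that learn from the current iteration only [2], [15]. There it is avoided by making the updates small. This remedy is not available when the best path so far is reinforced, because small updates towards one and the same path add up.

We answer the question for OneMax on the usual chain graph. Time is the number of paths constructed, and all bounds hold with probability tending to one as $m\to\infty$.

1. With the first-found rule, the best attainable time is
$$\exp\big(\Theta(m^{1/3}(\log m)^{2/3})\big).$$
The lower bound holds for every number of ants and every adaptive control. It extends to every function that depends only on the Hamming distance to a unique optimum (Theorem 4.1). For OneMax it is attained by a constant evaporation factor and a suitable number of ants (Theorem 4.2).

2. With the last-found rule, a periodic evaporation scheme solves OneMax in polynomial time, without any pheromone bound (Theorem 4.3).

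Thus, under the rule of [5], no choice of evaporation factors can replace the lower pheromone bound. Moreover, the treatment of ties decides between polynomial and superpolynomial time even on OneMax.

The exponent can be guessed as follows. In a run of length $e^K$, new best paths are so rare that each must receive a share of about $1/K$ of the pheromone. Selection favors a correct bit by only about $\sqrt{K/m}$. A given bit is therefore lost with probability about $\exp(-cK^{3/2}/\sqrt m)$, and keeping all $m$ bits requires $K^{3/2}/\sqrt m$ to be of order $\log m$. The rigorous lower bound traces pheromone backward in time. This device is adapted from the ancestral processes of population genetics [10], [13].

## 2 The Algorithm

**Definition 2.1.** The *chain graph* has nodes $v_0,\dots,v_m$, where $v_{i-1}$ is joined to $v_i$ by two disjoint paths of two arcs each, labeled 0 and 1. Paths from $v_0$ to $v_m$ are identified with strings $x\in\{0,1\}^m$. The *level* of $x$ is $|x|=\sum_i x_i$. *OneMax* is the problem of maximizing $|x|$.

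In GBAS/tdev, each arc starts with pheromone $1/(4m)$. In iteration $n$, all pheromone is multiplied by $1-\rho_n$, and each arc of the stored best path $\hat x(n)$ receives $\rho_n/(2m)$. The two arcs leaving $v_{i-1}$ therefore always carry a total of $1/(2m)$. Let $p_i(n)$ be the share of the arc labeled 1. Then the algorithm starts from $p(1)=(\frac12,\dots,\frac12)$, and iteration $n$ consists of three steps:

- Each of $S$ ants constructs a string with independent bits, bit $i$ being 1 with probability $p_i(n)$.
- The strings are inspected in turn. Under the *first-found rule*, a string replaces the stored path if it is strictly better. Under the *last-found rule*, it does so if it is at least as good. The very first string is always stored.
- The pheromone is updated by
$$p(n+1)=(1-\rho_n)\,p(n)+\rho_n\,\hat x(n).\tag{1}$$

Convergence is proved in [5] under the conditions
$$\rho_n\le 1-\frac{\log n}{\log(n+1)}\quad(n\ge N),\qquad \sum_n\rho_n=\infty.\tag{2}$$

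**Definition 2.2.** A *control* chooses $\rho_n\in[0,1)$ as an arbitrary function of $m$, the objective function, and all paths of iterations $1,\dots,n$. A *scheme* is a control that ignores the paths. The *running time* $T$ is the number of paths constructed until an optimal one appears.

**Remark 1.** An iteration with $S$ ants equals $S$ iterations with one ant, of which the first $S-1$ have $\rho_n=0$. Lower bounds for one ant and all controls therefore cover any number of ants, even a varying one.

**Remark 2.** The algorithm is symmetric under exchanging the labels 0 and 1 at any position. A unique optimum may thus be assumed to be $1^m$.

## 3 Description by Stochastic Processes

Logarithms are natural. Until Theorem 4.3, $\kappa>0$ is a constant and
$$K=\kappa\, m^{1/3}(\log m)^{2/3}.$$
The letters $c,C$ denote positive absolute constants that may change from line to line. They do not depend on $\kappa$, nor do the constants in $O(\cdot)$. We always take $m$ sufficiently large in terms of $\kappa$.

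Let $X$ be a path drawn from $p\in(0,1)^m$. Write
$$\mu=\sum_i p_i,\qquad \sigma^2=\sum_i p_i(1-p_i),\qquad V=\sigma^2+K,$$
and let $\pi$ and $\pi^i$ be the distributions of $|X|$ and $|X|-X_i$. Besides standard tail inequalities, we use three known facts.

- **(F1)** A sum of independent bits has a log-concave distribution, and each mode differs from the mean by at most 1 (Darroch [1]; see [16]).
- **(F2)** Given $|X|=u$, the bits are negatively associated [8]. Hence a sum of some of them exceeds its conditional mean by $y$ with probability at most $e^{-2y^2/m}$ [3].
- **(F3)** The law of $X$ given $|X|=u$ increases stochastically with $u$ (Efron [4]). Applied to the bits other than $i$, this gives a coupling of the laws of $X$ given $(|X|=u,X_i=1)$ and given $(|X|=u,X_i=0)$ in which the two strings differ in exactly two positions.

The *ratios* at level $u$ are $a_0=\pi(u-1)/\pi(u)$ for $1\le u\le m$, and $a_i=\pi^i(u-1)/\pi^i(u)$ for $1\le i\le m$ and $1\le u<m$. With $q_i=P(X_i=1\mid |X|=u)$, direct calculation gives
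$$\frac{\pi^i(u)}{\pi(u)}=\frac{1-q_i}{1-p_i}=\frac1{1+p_i(a_i-1)},\qquad \frac{\partial\log\pi(u)}{\partial p_i}=\frac{a_i-1}{1+p_i(a_i-1)}.\tag{3}$$

**Lemma 3.1.** Each ratio $a$ at level $u$ satisfies
$$a-1\ge\frac{u-\mu-1}{\sigma^2},\qquad 1-\frac1a\le\frac{u-\mu+1}{\sigma^2}.$$

**Proof.** Replace every $p_l$ by $ap_l/(1+p_l(a-1))$. Up to normalization, this multiplies $\pi(w)$ and $\pi^i(w)$ by $a^w$. The new mean $\mu'$ of $|X|$ satisfies
$$\mu'-\mu=(a-1)\sum_l\frac{p_l(1-p_l)}{1+p_l(a-1)}\in\big[(1-1/a)\sigma^2,\ (a-1)\sigma^2\big].$$
In the distribution defining $a$, the values $u-1$ and $u$ have become equally likely. By (F1), both are modes, and the mean lies in $[u-1,u]$. Hence $|\mu'-u|\le1$. □

**Lemma 3.2.** With probability at least $1-3e^{-2K}$,
$$\big||X|-\mu\big|\le3\sqrt{VK}\qquad\text{and}\qquad\|X-p\|_1\le5V.\tag{4}$$

**Proof.** By Bernstein's inequality, the first bound fails with probability at most $2e^{-9K/4}$. The variable $\|X-p\|_1$ has mean $2\sigma^2$ and independent summands in $[0,1]$. So $E\exp\|X-p\|_1\le e^{4\sigma^2}$, and the second bound fails with probability at most $e^{-5K}$. □

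Now consider one ant, any control, the first-found rule, and an objective function that depends only on the level. Stop after $\lfloor e^K\rfloor$ paths. The successive stored paths $X^1,\dots,X^M$ are called *records*. Their levels are distinct, so $M\le m+1$. Let $p^j$ be the vector from which $X^j$ was drawn. By (1), there are weights $\delta_j\in[0,1)$ with
$$p^{j+1}=(1-\delta_j)p^j+\delta_jX^j.$$
We measure time by $t_j=\delta_1+\dots+\delta_{j-1}$ and call the intervals $[w/10,(w+1)/10)$, $w=0,1,\dots$, *windows*.

Let $\mathcal G_j$ be generated by the iteration in which record $j$ appears and by all earlier paths. It determines $p^j$, $t_j$, and the set $A_j$ of levels strictly better than record $j-1$ (all levels if $j=1$). Given $\mathcal G_j$, the record $X^j$ is a path drawn from $p^j$ and conditioned on $|X|\in A_j$.

**Lemma 3.3.** There is an absolute constant $C_1$ such that, with $R=\lceil C_1K\rceil$, the following holds with probability at least $1-e^{-K/2}$. All paths satisfy (4), and each window contains $t_j$ for fewer than $R$ indices $j$.

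**Proof.** For record $j$, let $\mu_0,V_0$ be the values of $\mu,V$ at $p^{j_0}$, where $j_0$ is the first record in the same window. Let $I$ be the set of integers within $5\sqrt{V_0K}$ of $\mu_0$. This set is $\mathcal G_j$-measurable. Put
$$Q_j=\pi_{p^j}(A_j\cap I),\qquad Q_j'=\pi_{p^j}(A_{j+1}\cap I).$$
Call record $j$ *halving* if $|X^j|\notin I$ or $Q_j'\le Q_j/2$. Given $\mathcal G_j$, this has probability at least $1/2$, since it suffices to be at least as good as a median of $A_j\cap I$.

By Azuma's inequality, any $R$ consecutive records include more than $R/4$ halving ones, except with probability $(m+1)e^{-R/8}$. Except with probability $4e^{-K}$, all paths satisfy (4) and have $\pi(|X|)\ge e^{-3K}$. Assume these events and fix a window.

Follow the polygon through the vectors $p^j$ of this window. By (4), along its $j$th segment $V$ changes by at most $5\delta_jV(p^j)$, and $\mu$ by at most $3\delta_j\sqrt{V(p^j)K}$. These weights sum to less than $1/10$. Hence $V_0/2\le V\le2V_0$ and $|\mu-\mu_0|\le\frac12\sqrt{V_0K}$ throughout, and all records of the window have their level in $I$. If $V_0\le10^5K$, then $|I|=O(K)$ and we are done.

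Otherwise $\sigma^2\ge V_0/4$ on the polygon. For $u\in I$, the number $\gamma=(u-\mu)/\sigma^2$ satisfies $|\gamma|\le24\sqrt{K/V_0}<1/10$. In particular $0<u<m$, because $\sigma^2\le\min(\mu,m-\mu)$. Lemma 3.1 and (3) give $\partial\log\pi(u)/\partial p_i=\gamma+O(K/V_0)$ for all $i$. By (4), the derivative of $\log\pi(u)$ in direction $X^j-p^j$ is therefore
$$\gamma\,\big(|X^j|-\mu(p^j)\big)+O(K/V_0)\,\|X^j-p^j\|_1=O(K).$$
Thus $Q_{j+1}\le e^{CK\delta_j}Q_j'$ within the window. If the window contained $R$ records, the last of them would satisfy $e^{-3K}\le Q_j\le e^{CK}2^{1-R/4}$. This is impossible for large $C_1$. □

## 4 Results

**Theorem 4.1.** There is a $\kappa>0$ such that the following holds for all sufficiently large $m$. Run GBAS/tdev with the first-found rule, any number of ants and any control, on any function that depends only on the level. With probability at least $1-\exp(-m^{0.03})$, every path stored during the construction of the first $e^K$ paths has at least $m^{0.94}$ zeros. In particular, if $1^m$ is the unique optimum, then $T>e^K$ with at least this probability.

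**Proof.**

(a) *Exceptional events.* By Remark 1, we may take one ant. Put $k^*=\lceil m^{0.4}\rceil$ and $b=(\log m)/k^*$. We assume the conclusion of Lemma 3.3 and two further properties.

- **(A)** Every record satisfies $\sum_{i\in J}(X_i^j-q_i^j)\le m^{0.52}$ for all sets of the form $J=\{i:p_i^j\le s\}$. Here $q_i^j$ is $q_i$ for $p=p^j$ and $u=|X^j|$.
- **(B)** For every path $X$, drawn from $p$, and every integer $w\ge0$, the number $Y_w=\#\{i:X_i=1,\ p_i\le be^{-w}\}$ is at most $6mb$. It is less than $6K/w$ if $w>2\log m$.

By (F2), property (A) fails with probability at most $m(m+1)\exp(-2m^{0.04})$. For (B), Chernoff's bound gives $P(Y_0>6mb)\le2^{-6mb}$. For $w>2\log m$,
$$P(Y_w\ge6K/w)\le(mbe^{-w})^{\lceil6K/w\rceil}\le e^{-3K}.$$
Only $w\le\lceil6K\rceil$ need be considered, since $Y_w$ is nonincreasing in $w$. A union bound over the paths shows that the total failure probability is below $\exp(-m^{0.03})$. The rest of the proof is deterministic, which is why the control may be arbitrary.

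(b) *Early records.* Let $t^*=\frac1{40}\sqrt{m/K}$. Since $V\le m$, (4) shows that records with $t_j\le t^*+1$ satisfy
$$\mu(p^j)\le m/2+3\sqrt{mK}\,(t^*+1)\le0.6\,m,\qquad|X^j|\le0.7\,m.$$
If $t_M<t^*$, we are done. Otherwise let $h$ be the first index with $t_h\ge t^*$. The two bounds hold for all $j\le h$.

(c) *One step backward.* For real $k\ge1$, let $\ell$ be a random variable with values in $\{\lfloor k\rfloor,\lceil k\rceil\}$ and mean $k$. Define
$$\psi_k(y)=E\,y^\ell\quad(0\le y\le1),\qquad\Psi_j(k)=\sum_i\psi_k(1-p_i^j).$$
As a function of $y$, $\psi_k(y)$ is convex, increasing and $k$-Lipschitz. As a function of $k$, it is the linear interpolation of $y^k$ between integers. It is therefore convex, nonincreasing and at least $y^k$.

Let $k\ge2$ and $0<\eta\le1$. Suppose that $0<|X^j|<m$ and that all ratios for $p^j$ at level $|X^j|$ are at most $1+\eta/12$. We claim that
$$\Psi_{j+1}(k)\ge\Psi_j\Big(k-\frac{\eta k\delta_j}{12}+\frac{\eta^2}6\Big)-m^{0.52}\,k\delta_j.\tag{5}$$

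Write $\delta=\delta_j$, $\theta=\eta/12$, $y_i=1-p_i^j$, and
$$d_i=\psi_k((1-\delta)y_i+\delta)-\psi_k((1-\delta)y_i)\in[0,k\delta].$$
Then $\Psi_{j+1}(k)=\sum_i[\psi_k((1-\delta)y_i)+(1-X_i^j)d_i]$. By convexity, $d_i$ is a nonincreasing function of $p_i^j$. Applying (A) to the sets $\{i:d_i>s\}$ and integrating over $s$ gives $\sum_i(X_i^j-q_i^j)d_i\le m^{0.52}k\delta$. By (3),
$$1-q_i^j\ge y_i(1-\theta p_i^j)=(1-\theta)y_i+\theta y_i^2.$$
Let $Z_i$ be a random bit whose mean is this last expression. We have shown
$$\Psi_{j+1}(k)\ge\sum_iE\,\psi_k((1-\delta)y_i+\delta Z_i)-m^{0.52}k\delta.$$

Let $B$ be binomial with parameters $\ell$ and $\delta$, and let $\xi$ be an independent bit with mean $\theta$. By the binomial theorem,
$$E\,\psi_k((1-\delta)y_i+\delta Z_i)=E\,y_i^{\ell'},\qquad\ell'=\ell-B+(1+\xi)\mathbf 1_{\{B\ge1\}}.$$
(Of $\ell$ lineages, the $B$ that descend from record $j$ merge into one, and selection may add another.) By Jensen's inequality, $E\,y_i^{\ell'}\ge\psi_{E\ell'}(y_i)$. With $x=k\delta$, we have $E\ell'\le k-E(B-1)_++\theta x$. Since $k\ge2$,
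$$E(B-1)_+\ge k\delta-1+(1-\delta)^k\ge\int_0^x(1-e^{-v/2})\,dv\ge\frac{x^2}{4+2x}\ge\frac{\min(x,x^2)}6\ge\frac{\eta x-\eta^2}6.$$
Hence $E\ell'\le k-\eta x/12+\eta^2/6$, which proves (5).

(d) *Many bits are lost.* Put $\varepsilon=10^{-3}$, $R'=40R$ and $k_h=k^*$. For $j=h,h-1,\dots$, stop if $j=1$ or
$$k_jV(p^j)\le\varepsilon m\log m.\tag{6}$$
Otherwise set
$$\eta_j=\frac{k_j}{k_j+R'},\qquad k_{j-1}=k_j-\frac{\eta_jk_j\delta_{j-1}}{12}+\frac{\eta_j^2}6.$$
Let $j_*$ be the stopping index. For $j>j_*$ we have $k_j>\varepsilon\log m\ge2$, so all $k_j$ are at least 1.

The function $G(k)=\log k-R'/k$ is concave, and $G'(k_j)=1/(\eta_jk_j)$. Therefore
$$G(k_{j-1})\le G(k_j)-\frac{\delta_{j-1}}{12}+\frac1{6R'}.$$
Let $\Delta_j=t_h-t_j$. Lemma 3.3 gives $h-j\le R(10\Delta_j+2)$, and summation yields $G(k_j)\le\log k^*+1-\Delta_j/24$. As $R'\le k^*$, it follows that
$$k_j\le e^2k^*\ \text{ always},\qquad k_j\le48R'/\Delta_j\ \text{ if }\Delta_j\ge48\log m.\tag{7}$$

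We check that (5) applies to record $j-1$, with $k=k_j$ and $\eta=\eta_j$, whenever $j>j_*$. By (4), $V(p^j)\le6V(p^{j-1})$. Since (6) fails at $j$,
$$V:=V(p^{j-1})\ge\frac{\varepsilon m\log m}{6k_j}\ge m^{0.6}.$$
By (4) and Lemma 3.1, the level of the record is neither 0 nor $m$, and its ratios are at most $1+4\sqrt{K/V}=1+o(1)$. If $k_j\ge R'$, then $\eta_j\ge1/2$ and this suffices. If $k_j<R'$, then $\eta_j\ge k_j/(2R')$, and
$$\frac{K}{V\eta_j^2}\le\frac{24KR'^2}{\varepsilon k_j\,m\log m}\le\frac{24KR'^2}{\varepsilon^2m\log^2m}=O(\kappa^3).$$
For small $\kappa$, this gives $4\sqrt{K/V}\le\eta_j/12$, as required.

Inequality (6) holds at $j_*$ even if $j_*=1$. Indeed, (7) then gives $k_1\le48R'/t^*=O(\kappa^{3/2})\log m$, which is at most $\varepsilon\log m$ for small $\kappa$.

By (b), at least $m/5$ coordinates of $p^{j_*}$ are at most $3/4$. Their sum is at most $4\sigma^2$, so their average is at most $20V(p^{j_*})/m$. Using $1-p\ge e^{-2p}$ on $[0,3/4]$, Jensen's inequality and (6), we obtain
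$$\Psi_{j_*}(k_{j_*})\ge\frac m5\,e^{-40\varepsilon\log m}=\frac{m^{0.96}}5.$$

By (7), $k_j=O(k^*\log m)/(1+\Delta_j)$. Also $\sum_j\delta_{j-1}/(1+\Delta_j)\le2\log(1+t_h)$. The error terms in (5) thus add up to $O(m^{0.92}\log^2m)$, and
$$\sum_i(1-p_i^h)^{k^*}=\Psi_h(k^*)\ge m^{0.96}/6.$$
The coordinates above $b$ contribute at most 1 in total. Hence $J=\{i:p_i^h\le b\}$ has at least $m^{0.95}$ elements.

(e) *Few bits are recovered.* Let $i\in J$, and suppose that $j\ge h$ is the first index with $X_i^j=1$. Then $p_i^j\le be^{-w}$ for $w=\lfloor t_j-t_h\rfloor$, so $i$ is counted by the number $Y_w$ of record $j$. Each $w$ belongs to at most $11R$ records. By (B), the number of such $i$ is at most
$$11R\Big((2\log m+1)\,6mb+\sum_{1\le w\le6K}\frac{6K}w\Big)=m^{14/15+o(1)}.$$
As $14/15<0.95$, at least $m^{0.94}$ positions are zero in all records from $h$ on. Earlier records were treated in (b). □

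The next theorem shows that the order of $K$ cannot be improved. The difficulty is that the weight of a record depends on the record itself, through the time needed to beat it.

**Theorem 4.2.** There is a $\kappa>0$ such that the following holds for all sufficiently large $m$. With the first-found rule, $S=\lceil e^K\rceil$ ants and the constant factor $\rho=1/K$, the algorithm finds the optimum of OneMax within $2m$ iterations with probability at least $1-1/m$.

**Proof.** Write
$$D=m-\mu,\qquad\theta=\sqrt{K/D},\qquad F_p(u)=P(|X|\ge u),\qquad L=\lceil\log^3m\rceil.$$
Fix a sufficiently large absolute constant $C_2$. Call $p$ *regular* if all $p_i\ge1/4$ and $D\ge C_2K$. Then $D/4\le\sigma^2\le D$, and $\theta\le C_2^{-1/2}$ is small. For regular $p$, call a level $u$ *admissible* if
$$\tfrac15\sqrt{DK}\le u-\mu\le4\sqrt{DK}.$$
Let $U_n$ be the highest level constructed in iteration $n$.

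(a) *The best ant.* If $p(n)$ is regular, then $U_n$ is admissible except with probability $O(e^{-K})$. The upper bound follows from Lemma 3.2. For the lower bound, let $u_0=\lceil\mu+\frac15\sqrt{DK}\rceil$. A mode has probability at least $1/(m+1)$ and lies at most $\frac15\sqrt{DK}+2$ steps below $u_0$. By Lemma 3.1, each step multiplies $\pi$ by at least $1-\theta\ge e^{-2\theta}$. Thus $\pi(u_0)\ge e^{-K/2}$, and all ants miss $u_0$ with probability at most $\exp(-e^{K/2})$.

(b) *The probability of an improvement.* Let $p$ be regular and $u$ admissible, with $D,\theta$ referring to $p$. Consider any vector
$$\tilde p=(1-\alpha)p+\alpha y,\qquad 0\le\alpha\le L/K,\quad y\in[0,1]^m,\quad\sum_iy_i=u.$$
Its coordinates are at least $1/5$, its variance lies in $[D/6,D]$, and $u-\mu(\tilde p)$ lies in $[\frac16\sqrt{DK},4\sqrt{DK}]$. Moreover, $m-u\ge D/2$.

In this part, $\pi,\pi^i,F$ and the ratios refer to $\tilde p$. By Lemma 3.1, the ratios at levels $w\ge u$ are at least $1+\theta/7$. For $u\le w\le u+\lceil1/\theta\rceil$ they are at most $1/(1-25\theta)$. Comparison with geometric series gives
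$$c\theta\le\frac{\pi(u)}{F(u+1)}\le C\theta.\tag{8}$$
In particular, $F(u+1)\ge F(u)/2$ for large $C_2$. Since $\partial F(u+1)/\partial\tilde p_i=\pi^i(u)\le\pi(u)$ by (3),
$$0\le\frac{\partial\log F(u+1)}{\partial\tilde p_i}\le C\theta.\tag{9}$$

Let $x$ be a path of level $u$. Counting zeros shows that $\sum_i(1-\tilde p_i)\pi^i(u)=(m-u)\pi(u)$. With (3), this gives
$$\sum_i(x_i-\tilde p_i)\pi^i(u)=\sum_{i:\,x_i=0}\big(\pi(u)-\pi^i(u)\big)\ge c\,\theta D\,\pi(u).$$
Along $p_\alpha=(1-\alpha)p+\alpha x$ we obtain from (8) and $\theta^2D=K$ that
$$\frac d{d\alpha}\log F_{p_\alpha}(u+1)\ge cK\qquad(0\le\alpha\le L/K).\tag{10}$$

(c) *One record.* Suppose that a new path $x$ of admissible level $u$, drawn from a regular $p$, is stored at the end of an iteration. Let $H\ge1$ be the number of updates made with it, and let $\alpha_r=1-(1-\rho)^r$. For $r\le L$ we have $r\rho/2\le\alpha_r\le r\rho$, and
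$$P(H>r\mid x)=\prod_{l=1}^r\big(1-F_{p_{\alpha_l}}(u+1)\big)^S.$$
Put $z=\max(0,-\log(SF_p(u)))$. By (10), $P(H>r\mid x)\le\exp(-\frac12e^{cr-z})$ for $1\le r\le L$. Consequently,
$$E[\min(H,L)^2\mid x]\le C(1+z)^2,\qquad P(H>L\mid x)\le e^{-m}\ \text{ if }z\le\log^2m.\tag{11}$$

Let $\delta=\alpha_{\min(H,L)}$ and
$$W(x)=E[\delta\mid x]=\sum_{r=0}^{L-1}\rho(1-\rho)^rP(H>r\mid x)\ge\rho.$$
The function $(1-F)^S$ is 1-Lipschitz in $\log F$, because $SF(1-F)^{S-1}\le1$. If $x$ and $x'$ have level $u$ and differ in two positions, (9) therefore gives
$$|W(x)-W(x')|\le C\rho\theta L^3/K=o(\rho\theta).$$

Given its level, the stored path $X$ has the law of a path drawn from $p$ and conditioned on that level. By (F3), the means $W_1$ and $W_0$ of $W(X)$ given $X_i=1$ and $X_i=0$ differ by $o(\rho\theta)$. If $p_i\le1/2$, then (3) and (b) give $q_i-p_i\ge c\theta$. Hence, with $\theta_*=\sqrt{K/m}\le\theta$ and an absolute constant $c_1>0$,
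$$E[\delta(X_i-p_i)]=(q_i-p_i)E\delta+q_i(1-q_i)(W_1-W_0)\ge c_1\theta_*E\delta.\tag{12}$$

(d) *No bit is lost.* In this part, we count only those records that are stored at the end of an iteration. Let record $j$ appear in iteration $n_j$. Define $p^j=p(n_j)$, $X^j$, $H_j$ and $\delta_j$ as in (c). Call the record *good* if $p^j$ is regular and its level is admissible.

For each iteration put $z_n=\max(0,-\log(SF_{p(n)}(U_n)))$. A union bound over the ants shows that, given the past, $P(z_n\ge z)\le e^{-z}$. So $(1+z_n)^2$ has conditional mean at most 5. We assume the following for the first $2m$ iterations:

- $z_n\le\log^2m$, and $U_n$ is admissible whenever $p(n)$ is regular.
- $H_j\le L$ for all good records.
- Over any $r\ge K/5$ consecutive iterations, $\sum(1+z_n)^2\le6r$.

These fail with probability $o(1/m)$, by (a), by (11), and by Azuma's inequality for the variables truncated at $z_n=\log^2m$.

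Let $Y_{ji}=\delta_j(X_i^j-p_i^j-c_1\theta_*)$ if record $j$ exists, is good and has $p_i^j\le1/2$. Otherwise let $Y_{ji}=0$. Condition on $n_j$, on all earlier iterations and on the level of record $j$. By (12), $Y_{ji}$ has nonnegative conditional mean, and $|Y_{ji}|\le2\rho\min(H_j,L)$. With $\beta=50\log m$ we have $\beta|Y_{ji}|\le1$, so (11) gives
$$E\,e^{-\beta Y_{ji}}\le\exp\big(C\beta^2\rho^2(1+z_{n_j})^2\big)$$
under this conditioning. Apply the maximal inequality for nonnegative supermartingales, at height $m^5$, for every $i$ and every starting index. Except with probability $O(m^{-3})$, for all $i$ and $j_0\le j_1$,
$$\sum_{j=j_0}^{j_1}Y_{ji}\ge-\frac1{10}-C\beta\rho^2\sum_{j=j_0}^{j_1}(1+z_{n_j})^2.\tag{13}$$

As long as $p^j$ is regular, record $j$ is good and lowers $D$ by at least $\frac15\delta_j\sqrt{DK}\ge H_j/2$. Initially $D=m/2$. Hence there is a first index $j^*$ with $p^{j^*}$ not regular, and $n_{j^*}\le m+1$.

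Suppose that $p_i^{j^*}<1/4$ for some $i$. Let $j_0$ be least such that $p_i^j\le1/2$ for all $j_0\le j\le j^*$. Then $p_i^{j_0}\ge1/2-\rho L$. Since one update moves $p_i$ by at most $\rho$, we have $r=n_{j^*}-n_{j_0}\ge K/5$. By (13),
$$p_i^{j^*}-p_i^{j_0}=\sum_{j=j_0}^{j^*-1}(Y_{ji}+c_1\theta_*\delta_j)\ge-\frac1{10}+\rho r\Big(\frac{c_1\theta_*}2-6C\beta\rho\Big).$$
Now $\theta_*/\rho=\kappa^{3/2}\log m$, so the bracket is positive for large $\kappa$. This contradicts $p_i^{j^*}-p_i^{j_0}<-1/4+\rho L$. Therefore all $p_i^{j^*}\ge1/4$, and $D(p^{j^*})<C_2K$.

(e) *The final phase.* In any iteration, let $\lambda=1-\log\min_ip_i$, so that $\log p_i\ge-\lambda(1-p_i)$ for all $i$. If $D\le K/(2\lambda)$, let $J$ be the set of all positions. Otherwise choose $J$ with
$$K/(2\lambda)-1\le\sum_{i\in J}(1-p_i)\le K/(2\lambda).$$
An ant sets all bits of $J$ to 1 with probability at least $e^{-K/2}$. By (F1), its other bits sum to at least their mean minus 1 with probability at least $1/(m+1)$. So, except with probability $o(1/m)$, in each of the first $2m$ iterations some ant is optimal or reaches level $\mu+K/(2\lambda)-2$.

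In iteration $n_{j^*}+r$ we have $p_i\ge\frac14(1-\rho)^r$, and hence $\lambda\le3+2r/K$. Let $A$ be a constant and $r<AK$. Unless the optimum has been found, the update of this iteration lowers $D$ by at least $1/(9+6r/K)$. These amounts add up to at least $\frac K6\log(1+2A/3)$, which exceeds $C_2K$ for large $A$. Thus the optimum is found by iteration $m+2+AK\le2m$. □

**Corollary.** Let $T^*(m)$ be the least $t$ such that, under the first-found rule, some number of ants and some control achieve $P(T\le t)\ge1/2$ on OneMax. Then
$$\log T^*(m)=\Theta\big(m^{1/3}(\log m)^{2/3}\big).$$
The same holds if only schemes satisfying (2), with $N$ depending on $m$, are admitted.

**Proof.** Combine Theorems 4.1 and 4.2. The latter prescribes only $2m$ evaporation factors, and its scheme can be continued by any tail satisfying (2). □

**Remark.** Schemes that do not depend on $m$ fare much worse. Fix one satisfying (2). Then on *every* function with a unique optimum, under either rule for ties and for large $m$, we have $T>e^{K'}$ with probability at least $1-e^{-K'}$, where $K'=m/(5\log^2m)$.

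Indeed, by Hoeffding's inequality, with this probability each of the first $e^{K'}$ paths has level at most $\mu+\sqrt{mK'}$. By (1), the running maximum of $\mu$ then grows by at most $\rho_n\sqrt{mK'}$ in iteration $n$. Condition (2) gives $\sum_{n\le e^{K'}}\rho_n\le(1+o(1))\log m$. So all these paths have level at most $m/2+(1+o(1))m/\sqrt5<m$.

The obstacle in Theorem 4.1 is the scarcity of records expressed by Lemma 3.3. Under the last-found rule, ties supply records in abundance. They can be used to replenish all endangered arcs evenly.

**Theorem 4.3.** Use the last-found rule with $S=m^{21}$ ants. Let $\rho_1=1-2m^{-21}$, and then repeat the following period: $m^{11}$ iterations with factor $\rho=m^{-29}$, followed by one iteration with factor $1-m^{-2}$. For all sufficiently large $m$, the running time on OneMax is at most $m^{34}$ with probability at least $1-1/m$.

**Proof.** At the start of a period, let $x$ be the stored path and $Z\ne\emptyset$ its set of zeros. Put $\lambda=\sum_{i\in Z}p_i$. We show that each period removes one zero and maintains, after $s\le m$ periods,
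$$1-p_i\le m^{-2}\ \ (i\notin Z),\qquad\tfrac14m^{-20}\le\lambda\le2m^{-20},\qquad\frac{\max_Zp_i}{\min_Zp_i}\le(1+5m^{-2})^s\le2.\tag{14}$$
After iteration 1, every $p_i$ is at distance $m^{-21}$ from $x_i$. Except with probability $Se^{-m/8}$ we have $|Z|\ge m/4$, and (14) holds with $s=0$.

(a) *The stored paths.* Keep $x$ and $Z$ fixed during a period, and let $x^i$ be $x$ with bit $i\in Z$ set to 1. Call an iteration *successful* if no ant sets two bits of $Z$ and some ant constructs one of the paths $x^i$.

As long as the iterations are successful, each ends with some $x^I$ stored. Then $p_i$ does not decrease for $i\notin Z$. During the first $m^{11}$ iterations, $\lambda$ changes to $\lambda'=(1-\rho)\lambda+\rho$. So it increases, stays below $2m^{-18}$, and ends at $(1+o(1))m^{-18}$.

An ant sets two bits of $Z$ with probability at most $\lambda^2$. It constructs one of the $x^i$ with probability at least $\lambda/2$. An iteration therefore fails with probability at most $4m^{-15}+e^{-m/8}$. Over $m$ periods, these probabilities add up to $O(m^{-3})$.

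(b) *The shares.* In a successful iteration, $x^I$ is the last path of its form to be constructed. Given success and the past, $P(I=i)$ is thus proportional to $p_i/(1-p_i)$. It differs from the share $w_i=p_i/\lambda$ by at most $2\lambda$. During the first $m^{11}$ iterations,
$$w_i'-w_i=\frac\rho{\lambda'}\big(\mathbf 1_{\{I=i\}}-w_i\big),\qquad\frac\rho{\lambda'}\le4m^{-9}.$$
Set the increments to zero from the first failure on. Their conditional means are at most $2\rho$ in absolute value. By Azuma's inequality, $w_i$ changes by at most $m^{-3}$, except with probability $e^{-cm}$. Since $w_i\ge1/(2m)$ initially, the quotient in (14) grows by a factor of at most $1+5m^{-2}$.

(c) *The last iteration.* It stores some $x^I$, which is optimal if $|Z|=1$. Otherwise $w_I\le2/3$. The update gives $1-p_I\le m^{-2}$ and multiplies the other $p_i$, $i\in Z$, by $m^{-2}$. For the new set $Z\setminus\{I\}$, we get $\lambda=(1+o(1))(1-w_I)m^{-20}$. This restores (14).

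At most $m$ periods are needed. They use fewer than $m^{34}$ paths, and the total failure probability is $O(m^{-3})$. □

## 5 Conclusion

A decreasing evaporation factor and a lower pheromone bound give the same guarantee in the limit, but they are not interchangeable in finite time. Under the first-found rule on the chain graph, the logarithm of the best attainable running time on OneMax has order $m^{1/3}(\log m)^{2/3}$. A fully informed adaptive controller gains at most a constant factor in this logarithm over a well-chosen constant evaporation factor. Under the last-found rule, evaporation alone suffices for polynomial time.

These results are asymptotic, and neither the constants nor the exponent 34 have been optimized. The scheme of Theorem 4.3 is meant to separate the two rules, not to be used in practice. We have not determined whether a nonincreasing scheme can also achieve polynomial time under the last-found rule.

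Theorem 4.1 uses the symmetry of the objective function both to count the records and to bound the effect of selection on single bits. It remains open whether the same lower bound holds for all linear functions, and what takes its place on construction graphs for permutations.
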